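# The Smoothed Complexity of Maximizing Quadratic Forms over a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take an arbitrary symmetric $n\times n$ matrix with entries in $[-1,1]$, and add independent Gaussian noise of standard deviation $\sigma\le1$ to the entries on and above the diagonal. We show that, with probability at least $1-\delta$, the resulting quadratic form can be maximized globally over the standard simplex in $2^{O(1/\sigma^2)}(n/\delta)^{O(1)}$ steps. The algorithm is deterministic, returns the exact support of the solution, and never errs. Nothing is assumed about rank or inertia. Thus this NP-hard problem is solvable in polynomial time, with high probability, once $\sigma$ is at least of order $1/\sqrt{\log n}$. Both this threshold and the exponent $1/\sigma^2$ are best possible unless the clique problem has a randomized fixed-parameter algorithm.

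**Key words:** Copositivity, indefinite quadratic programming, smoothed analysis, fixed-parameter tractability, maximum clique.

## 1. Introduction

Our subject is the standard quadratic optimization problem

$$f(x)=x'Ax\to\max!\quad\text{subject to } x\in\Delta=\{x\in\mathbb R^n_+:e'x=1\},\tag{1.1}$$

for a symmetric matrix $A$ of order $n\ge2$. A prime means transposition, $e$ is the all-ones vector, $e_j$ is the $j$-th unit vector, and $\gamma^*$ is the optimal value. For $U\subseteq\mathcal V=\{1,\dots,n\}$ we write $\#U$ for its size, $\mathbb R^U$ for the vectors supported in $U$, and $\Delta_U=\Delta\cap\mathbb R^U$ for the corresponding face. The Euclidean norm is $|\cdot|$.

Problem (1.1) contains the maximum clique problem [19]. Bomze [7] proposed to escape from a local solution, or to prove it global, by solving smaller problems of the same type. His aim was to avoid worst-case behaviour on favourable data, and he expected good average performance. This raises a quantitative question: how far from an arbitrary instance does one have to go before the data are favourable?

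Earlier probabilistic work concerns matrices that consist entirely of noise. Kingman [14] showed that solutions with large supports are then atypical. Chen, Peng and Zhang [10] and Chen and Pittel [11] proved strong sparsity results for the global solution. Chen [9] recently showed that, under a tail condition which covers the Gaussian orthogonal ensemble, the problem can be solved in $O(n^2)$ time with probability tending to one. These models have identically distributed off-diagonal entries, so they leave no room for structure in the data. For arbitrary data there is the approximation scheme of Bomze and de Klerk [8], which needs time $n^{O(1/\varepsilon)}$ for accuracy $\varepsilon$.

We use the smoothed model of Spielman and Teng [22]:

$$A=\bar A+\sigma G,\qquad |\bar a_{ij}|\le1,\qquad 0<\sigma\le1.\tag{1.2}$$

Here $\bar A$ is an arbitrary symmetric matrix, and $G$ is symmetric with independent standard normal entries $g_{ij}$, $i\le j$. An algorithm may read the entries of $A$ to any precision, and time is counted in bit operations. Our results are as follows.

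- One deterministic algorithm, which knows neither $\bar A$ nor $\sigma$, finds the support of the global solution within $2^{c/\sigma^2}(n/\delta)^c$ steps with probability at least $1-\delta$. The constant $c$ is absolute (Theorem 10). The solution itself is then given by a linear system. Any answer returned is correct; only the running time is random.
- Unless the clique problem has a randomized fixed-parameter algorithm, $2^{c/\sigma^2}$ cannot be replaced by $2^{o(1/\sigma^2)}$, and polynomial time is impossible for $\sigma=o(1/\sqrt{\log n})$. Under the same assumption, no bound $\phi(\sigma)n^{O(1)}$ holds for uniform noise (Theorem 11).

The time bound is a tail bound of the kind used by Beier and Vöcking [5], not a bound on the expectation. The constant $c$ is large, and we make no claim of practical efficiency.

Sparsity alone does not give the result. The optimal support has size $O(\sigma^{-2}+\log(n/\delta))$, and enumerating all sets of that size takes superpolynomial time even for constant $\sigma$. Like [7], we use auxiliary problems of type (1.1), but we generate them differently. We maintain a family of faces such that the global solution is the *mean* of a random, nearly optimal point supported on them. Merging faces improves the accuracy but enlarges the family. We then thin the family by requiring that an index which occurs rarely carry a large weight. The family stays small because two rows of the noise suffice to prevent a large number of well-separated, nearly optimal points.

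Sections 2 and 3 develop merging and thinning for an arbitrary matrix. Section 4 states the algorithm and bounds its running time by geometric parameters of the instance. Section 5 estimates these parameters under (1.2). Section 6 derives the lower bounds from the maximum clique problem.

## 2. Families of Faces Which Keep Track of a Global Solution

In Sections 2–4 the matrix $A$ is arbitrary. Let $\operatorname{spr}A=\max a_{ij}-\min a_{ij}$. From rough approximations of the entries we compute an integer $R\ge1$ with $\operatorname{spr}A\le R\le\operatorname{spr}A+2$. The analysis uses the matrix

$$C=(\gamma^*ee'-A)/R,\qquad\text{so that}\quad x'Cx=(\gamma^*-f(x))/R\quad\text{on }\Delta .$$

It is copositive, and $0\le c_{jj}\le1$ for all $j$.

Let $x^*$ be a global solution with support $S$. The form $y'Cy$ is nonnegative on $\mathbb R^S_+$ and vanishes at the relatively interior point $x^*$. Hence $(Cx^*)_j=0$ for $j\in S$, and $C$ is positive semidefinite on $\mathbb R^S$. We define the *loss* of $y\in\mathbb R^S$ as

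$$\Lambda(y)=y'Cy+(e'y-1)^2=(y-x^*)'(C+ee')(y-x^*).\tag{2.1}$$

On $\mathbb R^S$, the function $\sqrt\Lambda$ is convex and $\sqrt{y'Cy}$ is a seminorm.

A *complex* is a family of subsets of $\mathcal V$ which contains all singletons and is closed under taking subsets. We call a complex $\mathcal K$ *$\varepsilon$-faithful* if for every global solution $x^*$ there is a finitely valued random vector $y\in\mathbb R^n_+$ with

$$\mathbb E\,y=x^*,\qquad \operatorname{supp}y\in\mathcal K\ \text{ always},\qquad \mathbb E\,\Lambda(y)\le\varepsilon .\tag{2.2}$$

The first condition forces $y\in\mathbb R^S$. Such random vectors occur only in the proofs. Parts (a) and (b) of the next lemma are Maurey's sampling argument [20].

**LEMMA 1.** *Let $x^*$ be a global solution with support $S$.*

*(a) The complex $\mathcal K_0$ of all sets of size at most one is $1$-faithful.*

*(b) If $\mathcal K$ is $\varepsilon$-faithful, then the unions of $m$ members of $\mathcal K$ form an $(\varepsilon/m)$-faithful complex.*

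*(c) If $\mathcal K$ is $\varepsilon$-faithful, then some $x\in\Delta_S$ satisfies $\operatorname{supp}x\in\mathcal K$ and $x'Cx\le\varepsilon$.*

*(d) Let $0<r\le1$, let $z\in\mathbb R^S_+$ satisfy $\Lambda(z)\le r^2$, and let $J\subseteq S$ have one or two elements. Then $\mu=e'z+r\,\#J$ lies in $[1,4]$, and the point $x=(z+r\sum_{j\in J}e_j)/\mu\in\Delta$ satisfies $x'Cx\le9r^2$.*

*Proof.* For (a), take $y=e_j$ with probability $x_j^*$. For (b), average $m$ independent copies of $y$ and use (2.1).

For (c), note that $\mathbb E(e'y)^2\ge1$, so $\mathbb E[y'Cy-\varepsilon(e'y)^2]\le0$. Hence some nonzero realization satisfies $y'Cy\le\varepsilon(e'y)^2$, and we take $x=y/e'y$.

In (d), the range of $\mu$ follows from $|e'z-1|\le r$. The triangle inequality gives $\mu\sqrt{x'Cx}\le r+r\,\#J\le3r$. □

## 3. From Merging and Rounding to Small Auxiliary Problems

Fix an integer $t\ge0$, put $\varepsilon=4^{-t}$, and let $\mathcal K_t$ be an $\varepsilon$-faithful complex. We construct an $(\varepsilon/4)$-faithful complex $\mathcal K_{t+1}$.

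Let $\mathcal M$ consist of all unions of 24 members of $\mathcal K_t$. Let $q$ be the least positive integer with $\#\mathcal M\le2^{q^2}$. Since $\#\mathcal M\ge3$, we have $q\ge2$, and therefore

$$q^2\le4(q-1)^2\le4\log_2\#\mathcal M\le96\log_2\#\mathcal K_t .\tag{3.1}$$

For $U\in\mathcal M$ and $j\in\mathcal V$, consider the members of $\mathcal M$ which agree with $U$ on $\{1,\dots,j-1\}$. Let $p_j(U)$ be the fraction of them which also agree with $U$ at $j$. Then $\prod_jp_j(U)=1/\#\mathcal M$. If $j\in U$, then $p_j(U)\le\frac12$, because $\mathcal M$ is closed under deletion of $j$. We measure how rare an index $j\in U$ is by

$$w_j(U)=\Big\lfloor\sqrt{\log_2(1/p_j(U))}\Big\rfloor\ge1 .$$

This number depends only on $U\cap\{1,\dots,j\}$, and

$$\log_2(1/p_j(U))\le4w_j(U)^2,\qquad\sum_{j\in U}w_j(U)^2\le q^2 .\tag{3.2}$$

**LEMMA 2.** *Let $r>0$, and let $y\in\mathbb R^S_+$ have support in $\mathcal M$. There is a finitely valued random vector $z\ge0$ with $\mathbb Ez=y$ and $\mathbb E\Lambda(z)\le\Lambda(y)+r^2/800$, whose support $U\subseteq\operatorname{supp}y$ always satisfies*

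$$z_j\ge\frac{r\,w_j(U)}{40q}\quad\text{for all }j\in U.\tag{3.3}$$

*Proof.* Put $\tau=r/(40q)$ and process the co-ordinates in the order $1,\dots,n$. When $j$ is reached, let $W\in\mathcal M$ be the current support. If $j\notin W$, do nothing. Otherwise put $\theta=\tau w_j(W)$. If $y_j\ge\theta$, do nothing. If $y_j<\theta$, replace $y_j$ by $\theta$ with probability $y_j/\theta$, and by $0$ otherwise.

Every step preserves the conditional mean. If $j$ belongs to the final support $U$, then $w_j(W)=w_j(U)$, which gives (3.3).

The conditional variance of step $j$ is at most $\theta^2$ times the conditional probability that $j\in U$. The coefficient of $y_j^2$ in $\Lambda$ is $c_{jj}+1\le2$. Hence, by (3.2),

$$\mathbb E\Lambda(z)-\Lambda(y)\le2\tau^2\,\mathbb E\sum_{j\in U}w_j(U)^2\le2\tau^2q^2=r^2/800.\qquad\square$$

We call this operation *rounding with radius $r$*. The *admissible radii* in round $t$ are $2^{-t},2^{-t+1},\dots,1$.

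The algorithm knows neither $\gamma^*$ nor the exact entries of $A$. In round $t$ it uses a rational symmetric matrix $\tilde A$ with $|\tilde a_{ij}-a_{ij}|\le\varepsilon/(2n)$. Thus $|x'\tilde Ax-f(x)|\le\varepsilon/4$ on $\Delta$, and $\tilde A-A$ has spectral norm at most $\frac12$. Put

$$\gamma_t=\max\{x'\tilde Ax:x\in\Delta,\ \operatorname{supp}x\in\mathcal K_t\}.$$

Lemma 1(c) gives

$$\gamma^*-\tfrac54R\varepsilon\le\gamma_t\le\gamma^*+\tfrac14R\varepsilon .\tag{3.4}$$

For an admissible $r$, call $x\in\Delta$ *$r$-good* if $x'\tilde Ax\ge\gamma_t-10Rr^2$. Since $\varepsilon\le r^2$, relation (3.4) yields

$$x'Cx\le9r^2\ \Longrightarrow\ x\text{ is $r$-good}\ \Longrightarrow\ x'Cx\le12r^2 .\tag{3.5}$$

A set $U\in\mathcal M$ is *retained* if it passes two tests:

**(T1)** $u'\tilde Au\le\frac12|u|^2$ for all $u\in\mathbb R^U$ with $e'u=0$.

**(T2)** For some admissible $r$ and some distinct $a,b\in U$, there is an $r$-good point $x\in\Delta_U$ with

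$$x_a,x_b\ge\frac r4,\qquad x_j\ge\frac{r\,w_j(U)}{160q}\quad\text{for all }j\in U.\tag{3.6}$$

For fixed $r,a,b$, test (T2) is a problem of type (1.1) and order $\#U$. Indeed, write (3.6) as $x\ge\ell$. This is infeasible if $e'\ell>1$. Otherwise substitute $x=(\ell e'+(1-e'\ell)I)v$ with $v\in\Delta_U$.

Let $\mathcal K_{t+1}$ be the smallest complex containing all retained sets.

**THEOREM 3.** *If $\mathcal K_t$ is $4^{-t}$-faithful, then $\mathcal K_{t+1}$ is $4^{-(t+1)}$-faithful.*

*Proof.* Fix a global solution $x^*$. By Lemma 1(b), there is a random vector $y\ge0$ with support in $\mathcal M$, mean $x^*$ and $\mathbb E\Lambda(y)\le\varepsilon/24$.

Put $r_k=2^{k-t}$ for $0\le k\le t$. Obtain $z^0$ by rounding $y$ with radius $r_0$. Given $z^k$, stop if $\Lambda(z^k)\le r_k^2$ or $k=t$. Otherwise obtain $z^{k+1}$ by rounding $z^k$ with radius $r_{k+1}$. Let $\kappa$ be the stopping index, and put $z=z^\kappa$ and $m=\mathbb E\Lambda(z)$.

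The stopped sequence is a martingale, so $\mathbb Ez=x^*$. Lemma 2 gives

$$m\le\frac\varepsilon{24}+\frac1{800}\,\mathbb E\sum_{k\le\kappa}r_k^2\le\frac\varepsilon{24}+\frac{\mathbb E\,r_\kappa^2}{600}.$$

If $\kappa\ge1$, then $r_\kappa^2=4r_{\kappa-1}^2<4\Lambda(z^{\kappa-1})$. Hence in all cases $r_\kappa^2\le\varepsilon+4\max_{k\le\kappa}\Lambda(z^k)$. Along the stopped sequence, $\sqrt\Lambda$ is a nonnegative submartingale. Doob's $L^2$ inequality therefore gives $\mathbb E\max_{k\le\kappa}\Lambda(z^k)\le4m$. Consequently

$$m\le\frac\varepsilon{24}+\frac{\varepsilon+16m}{600},\qquad\text{whence}\quad m\le\frac{26}{584}\,\varepsilon<\frac\varepsilon{20}.$$

Consider first a realization with $\Lambda(z)\le r_\kappa^2$. We claim that $U=\operatorname{supp}z$ belongs to $\mathcal K_{t+1}$. This is clear if $\#U\le1$, so let $\#U\ge2$. Since $U\subseteq S$, we have $u'Au=-R\,u'Cu\le0$ for all $u\in\mathbb R^U$ with $e'u=0$, and (T1) holds. Now apply Lemma 1(d) with $r=r_\kappa$ and any two-element set $J\subseteq U$. By (3.3) and (3.5), the resulting point verifies (T2).

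In every other realization, $\kappa=t$ and $\Lambda(z)>1$. Then $z\neq0$, since $\Lambda(0)=1$. With $\mu=e'z$, replace $z$ by $\mu e_j$ with probability $z_j/\mu$. This preserves the mean and produces a singleton support. The new loss is at most

$$\mu^2+(\mu-1)^2\le2+3(\mu-1)^2\le5\Lambda(z).$$

The final vector has mean $x^*$, support in $\mathcal K_{t+1}$, and expected loss at most $5m\le\varepsilon/4$. □

## 4. Thinning Keeps the Families Small; The Algorithm

Two parameters control the size of the complexes. The first is the largest size $s$ of a set $U$ on whose face $f$ is nearly concave, in the sense that

$$u'Au\le|u|^2\quad\text{for all }u\in\mathbb R^U\text{ with }e'u=0.\tag{4.1}$$

By (T1), every member of every $\mathcal K_t$ has size at most $s$.

The second parameter counts essentially different, nearly optimal points. Put

$$X(r)=\{x\in\Delta:\ \gamma^*-f(x)\le12Rr^2,\text{ and two co-ordinates of $x$ are at least }r/4\}.$$

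Cover each of the sets $X(r)$, $r=1,\frac12,\dots,2^{-T}$, by as few sets of diameter at most $r/6400$ as possible. Let $N_T$ be the total number of sets used.

**LEMMA 4.** *For $0\le t\le T+1$ we have $\#\mathcal K_t\le(n+1+1600^sN_T)^2$.*

*Proof.* Consider a round $t\le T$. Each retained set has a radius $r$ and a witness $x$ in (T2), and $x\in X(r)$ by (3.5). Group the retained sets according to $r$ and to a covering set which contains $x$. There are at most $N_T$ groups.

Fix a group and a member $W$ of it, and put $\eta=1/400$. Let $U$ be any member of the same group. The witness of $W$ vanishes on $U\setminus W$ and lies within $r/6400$ of the witness of $U$. By (3.6) and (3.2),

$$\sum_{j\in U\setminus W}\log_2\frac1{p_j(U)}\le4\sum_{j\in U\setminus W}w_j(U)^2\le4\Big(\frac{160q}{6400}\Big)^2=\eta q^2 .\tag{4.2}$$

Generate a random member of $\mathcal M$ by deciding about $j=1,\dots,n$ in turn. Among the members of $\mathcal M$ consistent with the earlier decisions, let $\pi$ be the fraction containing $j$. Include $j$ with probability $\frac12$ if $j\in W$ and $\pi>0$, and with probability $\eta\pi$ otherwise.

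The probability of generating $U$ is a product of $n$ factors:

- for $j\in W$, the factor is at least $\frac12$;
- for $j\in U\setminus W$, it is $\eta\,p_j(U)$;
- for $j\notin U\cup W$, it is $1-\eta\pi\ge(1-\pi)^\eta=p_j(U)^\eta$.

By (4.2), this probability is at least $2^{-s}\eta^s2^{-\eta q^2}(\#\mathcal M)^{-\eta}$. By (3.1), the group therefore has at most

$$800^s\,2^{q^2/200}\le800^s(\#\mathcal K_t)^{1/2}$$

members. Each has at most $2^s$ subsets. With $B=n+1+1600^sN_T$ we obtain $\#\mathcal K_{t+1}\le B(\#\mathcal K_t)^{1/2}$. Since $\#\mathcal K_0=n+1$, induction gives the assertion. □

It remains to add a stopping rule. Starting with $t=0$ and the complex $\mathcal K_0$, proceed as follows:

1. put $r=2^{-t}$, read $\tilde A$, and compute $\gamma_t$;
2. compute the set $V_+$ of all $j$ for which there are $U\in\mathcal K_t$ and an $r$-good $x\in\Delta_{U\cup\{j\}}$ with $x_j\ge r/4$;
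3. compute the set $V_0$ of all $j$ for which there is an $r$-good $x$ with $\operatorname{supp}x\in\mathcal K_t$ and $x_j=0$;
4. if $V_+\cap V_0=\emptyset$, return $V_+$ and stop;
5. otherwise form $\mathcal M$, apply (T1) and (T2) to obtain $\mathcal K_{t+1}$, increase $t$ by one, and go to step 1.

**THEOREM 5.** *Let $A$ be any symmetric matrix. If the algorithm stops, then (1.1) has a unique global solution, and the returned set is its support $S$. Its positive co-ordinates and its value form the only solution $(x_S,\gamma)$ of*

$$A_Sx_S=\gamma e,\qquad e'x_S=1,\tag{4.3}$$

*where $A_S$ is the principal submatrix indexed by $S$. Rounds $0,\dots,T$ take time polynomial in $n$, $T$, $2^s$, $N_T$ and $\log(2+\max|a_{ij}|)$.*

*Proof.* By Lemma 1(a) and Theorem 3, $\mathcal K_t$ is $r^2$-faithful. Let $S$ be the support of any global solution $x^*$. Lemma 1(c) and (3.5) give $\mathcal V\setminus S\subseteq V_0$.

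Some realization $z$ of the vector in (2.2) has $\Lambda(z)\le r^2$. Lemma 1(d) with $J=\{j\}$ then shows that every $j\in S$ belongs to $V_+$. Thus $V_+\cap V_0=\emptyset$ implies $S=V_+$, and all global solutions have the same support.

Suppose that a nonzero $u\in\mathbb R^S$ satisfied $e'u=0$ and $u'Cu=0$. Moving from $x^*$ along $u$ would then produce a global solution with smaller support. Hence $f$ is strictly concave on $\Delta_S$, which gives both uniqueness statements.

In each round, the number of auxiliary problems is polynomial in $n$, $T$ and $\#\mathcal K_t$. Each has order at most $24s$. It can be solved exactly by inspecting at most $2^{24s}$ linear systems of the form (4.3), because a global solution of minimal support has a nonsingular system. The weights and test (T1) take time polynomial in $\#\mathcal M$ and the length of $\tilde A$. Lemma 4 completes the proof. □

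## 5. Gaussian Perturbations Yield Favourable Data

We use two published inequalities. The first is the log-concavity of standard Gaussian measure $\mathbb P$ on $\mathbb R^d$ [21]: for convex sets $K_1,K_2$,

$$\mathbb P\big(\tfrac12K_1+\tfrac12K_2\big)^2\ge\mathbb P(K_1)\,\mathbb P(K_2).$$

The second is Ball's functional form of the Santaló inequality [4], see also [2]. If $\varphi$ is an even convex function on $\mathbb R^d$ with $0<\int e^{-\varphi}<\infty$, and $\varphi^*(z)=\sup_g\,(z'g-\varphi(g))$, then

$$\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^d .\tag{5.1}$$

The next lemma is a small-ball version of Sudakov's inequality. It is closely related to [1] and [16]; we give a direct proof.

**LEMMA 6.** *Let $y^1,\dots,y^N\in\mathbb R^d$, $N\ge2$, have pairwise distances at least $\rho>0$. Let $\mu_1,\dots,\mu_N$ be real numbers, and let $g$ be a standard normal vector. If $\ln N\ge32h^2/\rho^2$, then the probability that the numbers $\mu_i+g'y^i$ all lie within $h$ of each other is at most $2/\sqrt N$.*

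*Proof.* Let $K$ be the convex set of vectors $g$ for which this happens, and put

$$K_0=\{g:|g'(y^i-y^1)|\le h\text{ for all }i\}.$$

Then $\frac12K+\frac12(-K)\subseteq K_0$, so $\mathbb P(K)\le\mathbb P(K_0)$.

Put $\beta=\sqrt{8\ln N}/\rho$ and $v^i=\beta(y^i-y^1)$. Define

$$\varphi(g)=\tfrac12|g|^2+\max_i|g'v^i|.$$

By assumption $\beta h\le\frac12\ln N$, so

$$\int e^{-\varphi}\ge(2\pi)^{d/2}N^{-1/2}\,\mathbb P(K_0).$$

On the other hand, $\varphi^*(z)\le\frac12|z-v^i|^2$ for every $i$. For $k\ne i$, the probability that $v^i+g$ is at least as close to $v^k$ as to $v^i$ is at most $\frac12\exp(-|v^i-v^k|^2/8)\le1/(2N)$. Integrating over the Voronoi cells of the $v^i$ therefore gives

$$\int e^{-\varphi^*}\ge(2\pi)^{d/2}N/2 .$$

Now (5.1) yields $\mathbb P(K_0)\le2/\sqrt N$. □

For the rest of this section, let $A$ follow (1.2) and let $0<\delta\le\frac12$. Put

$$L=\sigma^{-2}+\ln\frac n\delta,\qquad R_0=4+2\sigma\sqrt{2\ln(8n^2/\delta)},\qquad T=\Big\lceil\log_2\frac{160\,n^2R_0}{\sigma\delta}\Big\rceil .$$

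Then $R_0^2/\sigma^2=O(L)$ and $T=O(\log(n/(\sigma\delta)))=O(L)$. All implied constants are absolute.

Let $\mathcal E$ be the event that $|g_{ij}|\le\sqrt{2\ln(8n^2/\delta)}$ for all $i,j$. It has probability at least $1-\delta/4$. On $\mathcal E$ we have $R\le\operatorname{spr}A+2\le R_0$.

The following estimate is the core of the analysis.

**LEMMA 7.** *Outside an event of probability at most $\delta/4$, the event $\mathcal E$ implies $\ln N_T=O(L)$.*

*Proof.* Consider quadruples $(r,a,b,\lambda)$, where $r\in\{1,\frac12,\dots,2^{-T}\}$, the indices $a,b$ are distinct, and $\lambda\in[0,1]$ is a multiple of $r/8$. There are at most $18n^22^T$ of them. For each, put

$$F=\{x\in\Delta:\ (1-\lambda)x_a=\lambda x_b,\ \ x_a,x_b\ge r/8\},$$

$$Y=\{x\in F:\ f(x)\ge\max\nolimits_Ff-25R_0r^2\}.$$

We ignore quadruples with $F=\emptyset$. Call a quadruple *active* if $\mathcal E$ holds and $\max_Ff\ge\gamma^*-25R_0r^2$. Write $x^\circ$ for the vector $x$ with co-ordinates $a,b$ deleted, and $Y^\circ=\{x^\circ:x\in Y\}$.

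*Reduction to active quadruples.* Suppose that $\mathcal E$ holds and $x\in X(r)$, with $x_a,x_b\ge r/4$. Round $x_a/(x_a+x_b)$ to the nearest permitted $\lambda$. Then $\hat x=x+\theta(e_a-e_b)\in F$ for some $|\theta|\le r/16$. The point $x-\theta(e_a-e_b)$ is also feasible, so its value is at most $\gamma^*$. Since $|(e_a-e_b)'A(e_a-e_b)|\le2R_0$, the parallelogram identity gives

$$\gamma^*-f(\hat x)\le2(\gamma^*-f(x))+4R_0\theta^2\le25R_0r^2 .$$

Thus the quadruple is active, and $x^\circ=\hat x^\circ\in Y^\circ$.

*Approximate stationarity.* For an active quadruple, every $x\in Y$ satisfies $R\,x'Cx\le50R_0r^2$. Copositivity of $C$, applied to $x\pm\frac r8e_a\ge0$, gives

$$\tfrac r4R\,|(Cx)_a|\le50R_0r^2+\tfrac1{64}R_0r^2,\qquad\text{so}\quad R\,|(Cx)_a|\le201R_0r .$$

The same holds for $b$. Put $d=(1-\lambda)e_a-\lambda e_b$. Since $d'Ax=\gamma^*e'd-R\,d'Cx$, we obtain

$$|d'Ax-d'Ay|\le402R_0r\quad\text{for all }x,y\in Y.\tag{5.2}$$

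*Independent noise.* Now fix a quadruple, without assuming that it is active. For $j\ne a,b$ define

$$g_j=\frac{(1-\lambda)g_{aj}-\lambda g_{bj}}{|d|},\qquad\hat g_j=\frac{\lambda g_{aj}+(1-\lambda)g_{bj}}{|d|}.$$

These are independent standard normal variables. On $F$, the pair $(x_a,x_b)$ is proportional to $(\lambda,1-\lambda)$. Hence the restriction of $f$ to $F$ does not depend on $g=(g_j)$.

Condition on the $\hat g_j$ and on all entries of $G$ not used in their definition. Then $Y$ is fixed, $g$ is still standard normal, and

$$d'Ax=\mu(x)+\sigma|d|\,g'x^\circ$$

with a fixed function $\mu$. Note that $|d|\ge1/\sqrt2$.

Put $\rho=r/25600$ and $h=569R_0r/\sigma$. Let $N$ be the least integer with

$$\ln N\ge32h^2/\rho^2\qquad\text{and}\qquad\sqrt N\ge144\,n^22^T/\delta .$$

It does not depend on the quadruple, and $\ln N=O(L)$. If $Y^\circ$ contains $N$ points at pairwise distances at least $\rho$, then by Lemma 6 the conditional probability of (5.2) is at most $2/\sqrt N$.

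*Conclusion.* By a union bound, outside an event of probability at most $\delta/4$, no active quadruple has $N$ such points. Then $Y^\circ$ is covered by $N$ balls of radius $\rho$ for every active quadruple. Divide the range $[0,1]^2$ of $(x_a,x_b)$ into $\rho^{-2}$ squares of side $\rho$. The product of a ball and a square has diameter at most $4\rho=r/6400$. Hence, on $\mathcal E$,

$$N_T\le18n^22^T\cdot N\cdot(25600\cdot2^T)^2=2^{O(L)}.\qquad\square$$

That large concave faces are improbable is familiar from purely random instances [14]. We need a version which allows an arbitrary mean.

**LEMMA 8.** *Outside an event of probability at most $\delta/4$, the event $\mathcal E$ implies $s=O(L)$.*

*Proof.* Let $m=\lceil6R_0^2/\sigma^2+32\log_2(n/\delta)\rceil$. Property (4.1) passes to subsets, so it suffices to exclude sets of size $8m$.

Fix such a set $U$ and split it into $4m$ pairs. Let $d_1,\dots,d_{4m}$ be the corresponding differences of unit vectors. Define a matrix $H$ by $h_{kl}=d_k'(I-A)d_l$. Its entries on and above the diagonal are independent, and those off the diagonal are normal with variance $4\sigma^2$. If $\mathcal E$ and (4.1) hold, then $H$ is positive semidefinite and $h_{kk}\le2+2\operatorname{spr}A\le2R_0$. We bound the probability of these two properties.

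Condition on the leading $2m\times2m$ block of $H$. We may assume that it is positive semidefinite with trace at most $4mR_0$. It then has $m$ eigenvalues not exceeding $4R_0$. Let $P$ be the orthoprojector onto a corresponding $m$-dimensional invariant subspace.

For $l>2m$, put $b_l=(h_{kl})_{k\le2m}$. The two properties and the Cauchy–Schwarz inequality imply $|Pb_l|^2\le4R_0\cdot2R_0$. A normal variable $Z$ with variance one and any mean satisfies $\mathbb E\exp(-Z^2/2)\le2^{-1/2}$. Markov's inequality therefore gives

$$\mathbb P\big(|Pb_l|^2\le8R_0^2\big)\le\exp(R_0^2/\sigma^2)\,2^{-m/2}\le2^{-m/4}.$$

The $2m$ vectors $b_l$ are independent. Summing over $U$, the exceptional probability is at most $n^{8m}2^{-m^2/2}\le2^{-m^2/4}\le\delta/4$. □

Termination follows from an isolation argument in the spirit of [5].

**LEMMA 9.** *Outside an event of probability at most $\delta/4$, the event $\mathcal E$ implies that the algorithm stops by round $T$.*

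*Proof.* Put $r=2^{-T}$ and fix $j$. Let $\psi_0$ and $\psi_1$ be the maxima of $f$ over the points of $\Delta$ with $x_j=0$ and with $x_j\ge r/4$, respectively. If $\mathcal E$ holds and $j\in V_+\cap V_0$ in round $T$, then (3.5) gives

$$|\psi_1-\psi_0|\le12R_0r^2 .\tag{5.3}$$

The matrix $E_j=e_je'+ee_j'$ satisfies $x'E_jx=2x_j$ on $\Delta$. Its entries on and above the diagonal form a vector of length $\sqrt{n+3}$. Hence $G=G^\circ+\xi E_j/\sqrt{n+3}$, where $\xi$ is standard normal and independent of $G^\circ$.

Given $G^\circ$, the value $\psi_0$ is constant, while $\psi_1$ increases with $\xi$ at rate at least $\sigma r/(2\sqrt{n+3})$. Thus (5.3) confines $\xi$ to an interval of length at most $48R_0r\sqrt{n+3}/\sigma$. This has probability at most $40nR_0r/\sigma$. The sum over $j$ is at most $\delta/4$ by the choice of $T$. □

We can now state the main result.

**THEOREM 10.** *There is an absolute constant $c$ with the following property. Let $A=\bar A+\sigma G$ be as in (1.2), and let $0<\delta\le\frac12$. With probability at least $1-\delta$, the algorithm of Section 4 returns the support of the unique global solution of (1.1) within*

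$$2^{c/\sigma^2}\,(n/\delta)^c$$

*bit operations. On the same event it performs $O(\log(n/(\sigma\delta)))$ rounds, reads $O(\log(n/(\sigma\delta)))$ bits of each entry, and solves only auxiliary problems of order $O(\sigma^{-2}+\log(n/\delta))$.*

*Proof.* By Lemmas 7–9, with probability at least $1-\delta$ the event $\mathcal E$ holds, $2^sN_T=2^{O(L)}$, and the algorithm stops by round $T$. Apply Theorem 5. □

For every fixed $\alpha>0$, the bound is polynomial in $n/\delta$ whenever $\sigma\ge\alpha/\sqrt{\log n}$. For fixed $\delta$, it is $2^{o(n)}$ whenever $\sigma\sqrt n\to\infty$.

The proofs use $\bar A$ only through the bound $R_0$. They therefore extend to independent Gaussian perturbations with variances between $\sigma^2$ and $K\sigma^2$, with $c$ depending on $K$: add the excess noise to $\bar A$, condition on it, and enlarge $R_0$ accordingly. This covers perturbation by the Gaussian orthogonal ensemble.

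## 6. Application: Lower Bounds from the Maximum Clique Problem

Let $\mathcal G$ be a graph with adjacency matrix $A_{\mathcal G}$ and clique number $\omega$. We use the regularized Motzkin–Straus formula (cf. [6]):

$$\max_{x\in\Delta}x'(A_{\mathcal G}+\theta I)x=1-\frac{1-\theta}\omega\qquad(0\le\theta\le1).\tag{6.1}$$

The case $\theta=0$ is the theorem of [19]. The upper bound for other $\theta$ follows from the entrywise inequality $A_{\mathcal G}+\theta I\le(1-\theta)A_{\mathcal G}+\theta ee'$. It is attained at the barycentre of a maximum clique.

Say that a possibly randomized algorithm *solves the perturbed problem* in a given time if, for every $\bar A$, it finds $\gamma^*$ to within $\sigma^2$ in that time with probability at least $\frac34$. It may know $\sigma$. This asks for less than Theorem 10 provides. Indeed, $f$ is concave on the optimal face, so once that face is known, $\gamma^*$ can be approximated in polynomial time by convex quadratic programming [15].

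A *randomized fixed-parameter algorithm for the clique problem* decides whether $\omega\ge k$ with bounded error in time $\phi(k)n^{O(1)}$, for some function $\phi$. That none exists is the randomized form of the conjecture $\mathrm{FPT}\ne\mathrm W[1]$ [13]. Like [17], we rely on this conjecture rather than on the Exponential Time Hypothesis, whose refutation was reported in 2026; see [18].

**THEOREM 11.** *Each of the following would yield a randomized fixed-parameter algorithm for the clique problem:*

*(a) an algorithm solving the perturbed problem (1.2) in time $2^{o(1/\sigma^2)}n^{O(1)}$, where $o(\cdot)$ refers to $\sigma\to0$;*

*(b) a polynomial-time algorithm solving it for some polynomial-time computable sequence of positive rationals $\sigma_n=o(1/\sqrt{\log n})$;*

*(c) an algorithm solving it in time $\phi(\sigma)n^{O(1)}$, for any function $\phi$, when the $g_{ij}$ are uniform on $[-1,1]$ instead of Gaussian.*

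*Furthermore, let $\alpha\in(0,\frac12]$ be rational and $\eta\in(0,1)$. An algorithm solving (1.2) for $\sigma=n^{-\alpha}$ in time $2^{\sigma^{-2+\eta}}n^{O(1)}$ would decide 3-SAT with $m$ clauses, with bounded error, in time $2^{O(m^{1-\eta/3})}$.*

*Proof.* Given a graph on $n$ vertices and $k\ge2$, put $\bar A=A_{\mathcal G}+\frac12I$. By (6.1), the optimal values for $\omega\ge k$ and for $\omega<k$ differ by more than $1/(2k^2)$. Suppose that

$$\sigma\le\frac1{32k^2\sqrt{\ln n}}.\tag{6.2}$$

With probability $1-o(1)$, all $|g_{ij}|$ are at most $3\sqrt{\ln n}$. The perturbation then changes the optimal value by less than $1/(8k^2)$, so an approximation within $\sigma^2$ decides whether $\omega\ge k$. The bits of $A$ which the algorithm requests can be sampled with polynomial overhead and negligible statistical error.

For (a), choose $\sigma$ within a constant factor of the bound (6.2). Then $\sigma^{-2}=O(k^4\ln n)$. For each fixed $k$, the factor $2^{o(1/\sigma^2)}$ is at most $n$ for all but finitely many $n$. The running time thus has the form $\phi(k)n^{O(1)}$.

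For (b), the value $\sigma_n$ satisfies (6.2) for all but finitely many $n$ when $k$ is fixed. The remaining graphs are treated by enumeration.

For (c), take $\sigma=1/(16k^2)$. The optimal value then changes by at most $1/(16k^2)$, whatever $n$ is.

For the last assertion we use Dinur's PCP theorem of nearly linear size [12]. It transforms a formula with $m$ clauses, in polynomial time, into a 3-CNF formula with $M=m(\log m)^{O(1)}$ clauses. The new formula is satisfiable if the original one is. Otherwise at most $(1-\beta)M$ of its clauses can be satisfied, where $\beta>0$ is absolute. The usual graph of compatible literal occurrences has at most $3M$ vertices, and its clique number is $M$ or at most $(1-\beta)M$, respectively.

Choose the least $n$ with $\sigma^{-2}=n^{2\alpha}\ge M\ln M$. For large $M$ we have $3M\le n\le M^{O(1)}$. Let $\bar A$ have leading block $A_{\mathcal G}+\frac12I$ and all other entries equal to $-1$.

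With probability $1-o(1)$, every entry of $\sigma G$ has modulus at most $\frac14$. Then $\gamma^*>0$, while all rows of $A$ outside the leading block are negative. Since $(Ax^*)_j=\gamma^*$ on the support of a global solution $x^*$, that support lies in the leading block.

With probability $1-o(1)$, the leading block of $G$ has spectral norm $O(\sqrt M)$ [3]. The leading block of $\sigma G$ then has norm $o(1)$, and (6.1) with $\theta=\frac12\pm o(1)$ gives

$$1-\gamma^*=\frac{1+o(1)}{2\omega}.$$

Accuracy $\sigma^2=o(1/M)$ therefore distinguishes the two cases. The time used is $2^{O((M\ln M)^{1-\eta/2})}=2^{O(m^{1-\eta/3})}$. □

Thus, unless the clique problem has a randomized fixed-parameter algorithm, $1/\sqrt{\log n}$ is exactly the order of Gaussian noise needed to make every instance of (1.1) with bounded entries solvable in polynomial time with high probability.
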